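\documentclass[oneside]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,parskip,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VC}{\mathsf{VC}\text{-}\mathsf{dim}}

\title{Counting Maximal Shatterable Sets and Point Sets in Convex Position}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 52C45. Secondary: 52C40, 05D05.}
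\keywords{VC-dimension, $k$-fold unions, maximal-shattering sequence, order types}

\begin{document}

\begin{abstract}
For a family $\Scal$ of finite VC-dimension, let $s_k$ be the number of isomorphism types of the largest sets shattered by unions of $k$ members of $\Scal$. Eleftheriou, Papadopoulos and Westhead introduced this sequence, computed $s_2$ and $s_3$ for lines in the plane, and asked how it behaves in general.

We show that $s_k=k^{(30+o(1))k}$ for half-spaces in $\R^3$, and that $s_k=k^{(20+o(1))k}$ for discs in $\R^2$. The first estimate is tied to a theorem on order types: for each fixed $d\geq3$, there are $n^{(d^2-\frac1{d-1}+o(1))n}$ order types of $n$ labelled points in convex position in $\R^d$. We also prove that a sequence of positive integers arises as $(s_k)$ from some abstract set system of finite VC-dimension exactly when $s_1=1$ and $\log s_k$ is bounded by a polynomial in $k$. In particular, $(s_k)$ need not be non-decreasing.
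\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The VC-dimension of a family of sets records how large a shattered set can be. It does not record how many essentially different shattered sets of that size there are. This finer question was raised by Eleftheriou, Papadopoulos and Westhead \cite{EPW} for $k$-fold unions, an operation studied in learning theory since the work of Blumer, Ehrenfeucht, Haussler and Warmuth \cite{BEHW}.

We begin with the definitions. Let $X$ be an infinite set and $\Scal$ a non-empty family of subsets of $X$. The \emph{traces} of $\Scal$ on a finite set $P\subseteq X$ are the sets $S\cap P$ with $S\in\Scal$. If all subsets of $P$ are traces, then $P$ is \emph{shattered}, and $\VC(\Scal)$ is the supremum of the sizes of shattered sets. The family of unions of $k$ members of $\Scal$, repetitions allowed, is written $\Scal^{\cup k}$.

Following \cite{EPW}, two finite subsets of $X$ are \emph{shatter-isomorphic} if some bijection between them carries the traces of $\Scal$ on one onto the traces of $\Scal$ on the other. We call the equivalence classes \emph{$\Scal$-types}. For $\VC(\Scal)<\infty$ and $k\geq1$, put $d_k(\Scal)=\VC(\Scal^{\cup k})$, and let $s_k(\Scal)$ be the number of $\Scal$-types of sets of size $d_k(\Scal)$ shattered by $\Scal^{\cup k}$. Then $(s_k)_{k\geq1}$ is the \emph{maximal-shattering sequence} of $\Scal$.

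For lines in $\R^2$, it is shown in \cite{EPW} that $(d_2,s_2)=(5,2)$ and $(d_3,s_3)=(9,5)$. For intervals and for half-planes, $s_k=1$ for every $k$. Our first result gives the growth of the sequence for the next two classical families. Let $\Hcal_d$ be the family of open half-spaces in $\R^d$, and let $\Dcal$ be the family of open discs in $\R^2$.

\begin{thmx}[Corollary~\ref{cor:halfspaces} and Proposition~\ref{prop:discs}]\label{thm:A}
As $k\to\infty$,
\[
\log s_k(\Hcal_3)=30\,k\log k+O(k\log\log k),\qquad
\log s_k(\Dcal)=20\,k\log k+O(k\log\log k).
\]
\end{thmx}

A set shattered by $\Hcal_d^{\cup k}$ is in \emph{convex position}, meaning that each of its points is a vertex of its convex hull. We are therefore led to count sets in convex position, and we do so in every dimension $d\geq3$. The \emph{order type} of a sequence of $n$ points in $\R^d$ records the orientation ($+$, $-$ or $0$) of each of its $(d+1)$-tuples. By results of Goodman and Pollack \cite{GP} and Alon \cite{Alon}, there are $n^{(d^2+o(1))n}$ order types for fixed $d\geq2$. Convex position lowers the exponent by exactly $\frac1{d-1}$.

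\begin{thmx}[Corollary~\ref{cor:convex}]\label{thm:B}
Fix $d\geq3$. The number of order types of sequences of $n$ distinct points in convex position in $\R^d$ is
\[
n^{\left(d^2-\frac1{d-1}\right)n}\,e^{O(n\log\log n)}.
\]
The number of $\Hcal_d$-types of $n$-point sets in convex position is $n^{\gamma_dn}e^{O(n\log\log n)}$, where $\gamma_d=d^2-\frac d{d-1}$.
\end{thmx}

The sets counted in Theorem~\ref{thm:A} have $4k$ points, and $30=4\gamma_3$. Thus, on a logarithmic scale, maximal shatterable sets in $\R^3$ are as plentiful as all sets of the same size in convex position.

The authors of \cite{EPW} also ask for the general properties of maximal-shattering sequences, and specifically whether they are non-decreasing. Our last result describes all of these sequences.

\begin{thmx}[Propositions~\ref{prop:nec} and~\ref{prop:suf}]\label{thm:C}
A sequence $(a_k)_{k\geq1}$ of positive integers is the maximal-shattering sequence of some set system of finite VC-dimension if and only if $a_1=1$ and there is a constant $C$ with $a_k\leq2^{k^C}$ for all $k$.
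\end{thmx}

So monotonicity fails, and it can fail infinitely often. The set systems in Theorem~\ref{thm:C} are abstract. We do not determine $s_k$ for lines when $k\geq4$, or for $\Hcal_d$ when $d\geq4$.

\textbf{Structure of the paper.} Section~\ref{sec:history} discusses earlier work. Theorem~\ref{thm:C} is proved in Section~\ref{sec:sequence}, which is independent of the rest. Section~\ref{sec:notation} relates order types to shatter-isomorphism. The upper and lower bounds for half-spaces are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. In Section~\ref{sec:counting} we combine them and treat discs. A finite case analysis is postponed to Appendix~\ref{app}.

\section{Brief Historical Remarks}\label{sec:history}

For every fixed family of finite VC-dimension, $d_k=O(k\log k)$ \cite[Lemma~3.2.3]{BEHW}. For half-planes, $d_k=2k+1$ \cite{BEHW}. Csik\'os, Mustafa and Kupavskii \cite{CMK} showed that the order $k\log k$ is attained by $\Hcal_d$ for each $d\geq4$. In dimension three there is the following bound of Dobkin and Gunopulos, which follows from the Four Colour Theorem.

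\begin{fact}[{\cite{DG}; see also \cite[proof of Theorem~5.2]{AS}}]\label{fact:DG}
$d_k(\Hcal_3)\leq4k$.
\end{fact}

Lower bounds of about $3k$ appear in \cite{TP}. To know which sets we are counting, we need that Fact~\ref{fact:DG} is attained. This is an auxiliary step for us, and we prove it from two small configurations in Appendix~\ref{app}. They are distorted forms of the square antiprism and the icosahedron. We believe that icosahedral configurations were already considered for this problem by Tak\'acs and Pataki.

The upper bounds of \cite{GP,Alon} count the sign patterns of all the orientation determinants at once. We first fix most of these signs at negligible cost, using a simplicial partition. The partition is obtained by Matou\v sek's reweighting method \cite{Mat92}. Improving it by a zone theorem when the points lie on a surface is a familiar device in range searching, and we include a proof because we must allow degenerate sets. The idea that a partition with few crossings makes most tuples of parts homogeneous comes from semialgebraic regularity lemmas \cite{BH,FGLNP}.

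The known lower bounds for order types place points in the cells cut out by hyperplanes through other points \cite{GP,Alon}; see \cite{Sch} for a version on grids. We do the same near the hypersurface $x_1\cdots x_d=1$, where each point can move a bounded distance in logarithmic coordinates without destroying convex position. Exponentially stretched coordinates have been used for $\epsilon$-nets in \cite{BMN,PT}. The main new step is to cut the available regions into enough cells using only hyperplanes spanned by points of the same hypersurface (Lemma~\ref{lem:ruler}).

\section{The Maximal-Shattering Sequence}\label{sec:sequence}

\begin{proposition}[Necessity]\label{prop:nec}
If $\VC(\Scal)<\infty$, then $s_1=1$ and $s_k\leq2^{k^C}$ for some $C$ and all $k$.
\end{proposition}

\begin{proof}
Any bijection between two sets shattered by $\Scal$ is a shatter-isomorphism, so $s_1=1$. Let $v=\VC(\Scal)$ and $n=d_k$. By the Sauer--Shelah lemma, an $n$-point set has at most $(n+1)^v$ traces. Hence $s_k\leq2^{n(n+1)^v}$, and $n=O(k\log k)$ for $k\geq2$.
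\end{proof}

\begin{proposition}[Sufficiency]\label{prop:suf}
Let $(a_k)$ be positive integers with $a_1=1$ and $a_k\leq2^{k^C}$. There are an integer $r$ and a set system with $d_k=rk+1$ and $s_k=a_k$ for all $k\geq1$.
\end{proposition}

\begin{proof}
We may assume $C\geq2$. Choose $r\geq3$ with $2^{r-1-C}\geq6r^2+1$. For $m\geq1$ and $n=rm+1$, a \emph{cycle of rank $m$} is a set system on $\Z/n\Z$ consisting of the whole set, all subsets of intervals of $r$ consecutive elements, and an arbitrary collection of further sets of size $r-1$.

At most $rn$ sets of size $r-1$ lie in an interval of length $r$. So the number of isomorphism classes of cycles of rank $m$ is at least $2^{\binom n{r-1}-rn}/n!$. For $m\geq2$, the binary logarithm of this number is at least
\[
m^{r-1}-rn-n^2\ \geq\ 2^{r-1-C}m^C-6r^2m^2\ \geq\ m^C.
\]
We can therefore choose $a_m$ pairwise non-isomorphic cycles $(Z,\Scal_Z)$ of each rank $m\geq1$. Let $X$ be the disjoint union of all the chosen cycles, and put
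\[
\Scal=\{S\cup(X\setminus Z): Z\text{ is a chosen cycle},\ S\in\Scal_Z\}.
\]
The traces of $\Scal$ on $Z$ are exactly the members of $\Scal_Z$. Thus it is enough to prove the following.

\textit{Claim.} The sets of size at least $rk+1$ shattered by $\Scal^{\cup k}$ are exactly the chosen cycles of rank $k$.

\textit{Proof of Claim.} A cycle of rank $k$ is a trace on itself, and deleting any one of its points leaves $k$ intervals of length $r$. Hence it is shattered.

Conversely, let $Y$ be shattered, with $|Y|\geq rk+1$. Some member of $\Scal$ is disjoint from $Y$, so $Y$ lies in a single cycle $Z$. For every $y\in Y$, the set $Y\setminus\{y\}$ is a union of $k$ traces of size at most $r$. It follows that $|Y|=rk+1$ and that $Y\setminus\{y\}$ is a union of full intervals of length $r$. Suppose $Y\neq Z$, and choose $x\in Y$ with $x-1\notin Y$. Take $y=x+1$ if this point is in $Y$, and any $y\in Y\setminus\{x\}$ otherwise. Then $x$ has no neighbour in $Y\setminus\{y\}$, which is a contradiction. So $Y=Z$, and $Z$ has rank $k$.
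\end{proof}

\section{Terminology and Notation}\label{sec:notation}

\begin{notation}
From now on $d\geq3$ is fixed, logarithms are natural, and implied constants may depend on $d$. We write $D(x_0,\dots,x_d)$ for the determinant with rows $(1,x_i)$, where $x_i\in\R^d$. The order type of a sequence of points is the list of signs of $D$ on its $(d+1)$-tuples.

The \emph{lift} of $P\subseteq\R^2$ is $\widehat P=\{(p,|p|^2):p\in P\}\subseteq\R^3$. The traces of $\Hcal_3$ on a finite $\widehat P$ are the lifts of the traces of $\Dcal$ on $P$, together with their complements. In particular, the $\Dcal$-type of $P$ determines the $\Hcal_3$-type of $\widehat P$, and $d_k(\Dcal)\leq d_k(\Hcal_3)$.

A trace of a half-space or a disc on a finite set can always be realised with no point of the set on the boundary. We use this without comment.
\end{notation}

\begin{fact}[{\cite[Chapter~3]{OM}}]\label{fact:OM}
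If $v_1,\dots,v_n$ span $\R^m$, then the signs of the determinants $\det(v_{i_1},\dots,v_{i_m})$ determine which sign vectors linear functionals take on $v_1,\dots,v_n$. In particular, the order type of a sequence that affinely spans $\R^d$ determines the traces of $\Hcal_d$ on it.
\end{fact}

\begin{fact}[{Warren, Pollack--Roy; see \cite[Theorem~6.2.1]{Mat02}}]\label{fact:signs}
Let $M\geq N\geq2$. A list of $M$ polynomials of degree at most $q$ in $N$ real variables has at most $(50qM/N)^N$ sign patterns in $\{-,0,+\}^M$.
\end{fact}

In the other direction, traces detect on which side of a spanned hyperplane a point lies.

\begin{lemma}\label{lem:sides}
Let $r_1,\dots,r_d$ span a hyperplane $h$, and let $p,q\notin h$ be distinct. Then $h$ separates $p$ from $q$ if and only if $E\cup\{p\}$ is a trace of $\Hcal_d$ on $\{r_1,\dots,r_d,p,q\}$ for every $E\subseteq\{r_1,\dots,r_d\}$.
\end{lemma}

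\begin{proof}
If $h$ separates $p$ from $q$, small perturbations of $h$ give all these traces. Otherwise, choose an affine function $f$ that vanishes on $h$ and is positive at $p$ and $q$. There are reals $\lambda_i$ with
\[
f(q)\,(1,p)-f(p)\,(1,q)+\textstyle\sum_i\lambda_i(1,r_i)=0.
\]
For $E=\{r_i:\lambda_i>0\}$, this identity shows that no affine function is positive on $E\cup\{p\}$ and non-positive on the other points.
\end{proof}

\begin{definition}
Let $R,F\subseteq\R^d$ be finite and disjoint. We say that $R$ \emph{resolves} $F$ if any two points of $F$ are separated by a hyperplane that is spanned by $d$ points of $R$ and contains no point of $F$.
\end{definition}

\begin{lemma}\label{lem:resolve}
Suppose that $R$ resolves $F$. Let $\Ycal$ be a family of $N$-element subsets of $F$, where $N\geq1$, and put $n=|R|+N$. Then the sets $R\cup Y$, for $Y\in\Ycal$, have at least $|\Ycal|/(|F|\,n^{|R|+1})$ different $\Hcal_d$-types. Their enumerations have at least $N!\,|\Ycal|$ different order types.
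\end{lemma}

\begin{proof}
Fix one of these sets, $P$, and suppose that $\phi:R\cup Y\to P$ is a shatter-isomorphism. Choose $q\in Y$, and record $q$ and the restriction of $\phi$ to $R\cup\{q\}$. There are at most $|F|\,n^{|R|+1}$ possible records. Let $z\in P\setminus\phi(R\cup\{q\})$. By Lemma~\ref{lem:sides}, the record and the traces on $P$ determine which of the hyperplanes spanned by $R$ and missing $F$ separate $\phi^{-1}(z)$ from $q$. This determines $\phi^{-1}(z)\in F$. So the record determines $Y$, which proves the first statement.

For the second, list $R$ first, in a fixed order. The order type then determines each later term of the enumeration as an element of $F$.
\end{proof}

\section{The Upper Bound in Convex Position}\label{sec:upper}

In this section, a \emph{simplex} is the relative interior of the convex hull of an affinely independent set. In particular, a point is a simplex. A hyperplane \emph{crosses} a simplex if it meets the simplex without containing it. Equivalently, an affine function defining the hyperplane does not have constant sign on the simplex. We use the $\epsilon$-net theorem and the zone theorem for convex surfaces in the following forms.

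\begin{fact}[\cite{HW}]\label{fact:net}
Let $H$ be a finite set of hyperplanes in $\R^d$ with positive weights, and let $t\geq2$. There is $H_0\subseteq H$ of size $O(t\log t)$ such that any simplex crossed by no member of $H_0$ is crossed by at most a $1/t$ fraction of the total weight.
\end{fact}

\begin{fact}[\cite{APS}]\label{fact:zone}
In an arrangement of $m\geq2$ hyperplanes in $\R^d$, consider the $d$-dimensional cells that meet the boundary of a given convex body. The sum of their numbers of faces is $O(m^{d-1}\log m)$.
\end{fact}

\begin{lemma}\label{lem:simplex}
Let $Q\subseteq\R^d$ be finite, non-empty and in convex position, and let $H$ and $t$ be as in Fact~\ref{fact:net}. Some simplex contains $\Omega\bigl(|Q|/(t^{d-1}\log^dt)\bigr)$ points of $Q$ and is crossed by at most a $1/t$ fraction of the weight.
\end{lemma}

\begin{proof}
Let $K$ be the convex hull of $Q$. Add to $H_0$ the facet hyperplanes of a $d$-dimensional simplex containing $K$ in its interior. This gives an arrangement of $m=O(t\log t)$ hyperplanes. Take the barycentric subdivision of its bounded faces. No simplex of this subdivision is crossed by a member of $H_0$. So it suffices to cover $Q$ with $O(m^{d-1}\log m)$ of these simplices.

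No $q\in Q$ is interior to $K$, so $q$ lies in the closure of an open cell that contains a point outside $K$. The segment from $q$ to that point shows that the cell meets
\[
\sigma=\{x:\operatorname{dist}(x,K)=\eta\}
\]
for all small $\eta>0$. Fix an $\eta$ that works for all $q$ and keeps $\sigma$ inside the large simplex. The closure of a bounded cell contains at most $2^{d+1}$ simplices of the subdivision for each of its complete flags of faces. It remains to count the flags of the cells that meet $\sigma$.

Replace each hyperplane by two generic parallel translates, very close to it and one on each side. Every cell that meets $\sigma$ shrinks to a cell of the new arrangement that still meets $\sigma$ and is a simple polytope. The normal fan of the new cell refines that of the old one, so the new cell has at least as many complete flags. A simple polytope has $d!$ complete flags at each vertex. Fact~\ref{fact:zone}, applied to the $2m$ new hyperplanes, finishes the proof.
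\end{proof}

\begin{lemma}\label{lem:partition}
Let $n$ be large and $g=\lceil\log n\rceil$. Let $P$ be a set of $n$ points in convex position that affinely spans $\R^d$. There are a partition $P=P_1\cup\dots\cup P_r$ into non-empty parts, and simplices $\Delta_i\supseteq P_i$, such that:
\begin{enumerate}
\item $r\leq2n/g$ and $|P_i|\leq g$, and the numbers $r,|P_1|,\dots,|P_r|$ depend only on $n$;
\item every hyperplane crosses at most $\kappa=O\bigl(n^{1-\frac1{d-1}}\log^3n\bigr)$ of $\Delta_1,\dots,\Delta_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=n^{1/(d-1)}/\log^3n$. Since $d\geq3$, we have $t^{d-1}\log^dt\leq n/\log^3n$. Let $H$ be the set of hyperplanes spanned by $P$, each with initial weight $1$.

As long as at least $n/g$ points are unused, apply Lemma~\ref{lem:simplex} to the unused points. The resulting simplex $\Delta_i$ contains $\Omega(\log^2n)$ of them. Let $P_i$ consist of exactly $g$ of these, and double the weight of every hyperplane that crosses $\Delta_i$. When the process stops, make each remaining point both a part and its own simplex. This gives (1).

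The final total weight is at most $n^d(1+1/t)^n$, and a member of $H$ that crosses $j$ of the simplices has weight $2^j$. Hence every member of $H$ crosses $O(\log n+n/t)$ simplices.

Now let $f$ be any non-constant affine function. Consider the affine functions whose sign at each $p\in P$ is either $0$ or the sign of $f(p)$. Since $P$ spans $\R^d$, they form a pointed polyhedral cone, and each extreme ray of this cone defines a member of $H$. By Carath\'eodory's theorem, $f$ is a sum of at most $d+1$ non-zero functions $f_j$ on extreme rays. Suppose that none of their hyperplanes crosses $\Delta_i$, and pick $p\in P_i$. On $\Delta_i$, each $f_j$ has the same sign as at $p$, which is $0$ or the sign of $f(p)$. So $f$ has constant sign on $\Delta_i$. This proves (2).
\end{proof}

\begin{proposition}\label{prop:upper}
The $n$-point sets in convex position in $\R^d$ have at most $n^{\gamma_dn}e^{O(n\log\log n)}$ different $\Hcal_d$-types. Their enumerations have at most $n^{(\gamma_d+1)n}e^{O(n\log\log n)}$ different order types.
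\end{proposition}

\begin{proof}
Suppose first that $P$ spans $\R^d$. Take the partition of Lemma~\ref{lem:partition}, and let $V_i$ be the vertex set of $\Delta_i$. Call a tuple of indices $(i_0,\dots,i_d)$ \emph{mixed} if $D$ takes both a positive and a negative value on $V_{i_0}\times\dots\times V_{i_d}$. Since $D$ is affine in each argument, every value of $D$ on $\Delta_{i_0}\times\dots\times\Delta_{i_d}$ is a combination of the values on $V_{i_0}\times\dots\times V_{i_d}$ with all coefficients positive. So, for a tuple that is not mixed, the sign of $D$ on $P_{i_0}\times\dots\times P_{i_d}$ is constant and is determined by the signs at the vertices.

\textit{Claim.} There are $O(r^d\kappa)$ mixed tuples.

\textit{Proof of Claim.} Fix points $p_i\in P_i$. For a mixed tuple and $0\leq j\leq d+1$, let
\[
W_j=V_{i_0}\times\dots\times V_{i_{j-1}}\times\{p_{i_j}\}\times\dots\times\{p_{i_d}\}.
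\]
As $W_0$ has one element, there is $j$ such that $D$ takes both strict signs on $W_{j+1}$ but not on $W_j$. Say $D\geq0$ on $W_j$. Then, for some vertices $v_0\in V_{i_0},\dots,v_{j-1}\in V_{i_{j-1}}$, the affine function
\[
x\longmapsto D(v_0,\dots,v_{j-1},x,p_{i_{j+1}},\dots,p_{i_d})
\]
is non-negative at $p_{i_j}$ and negative at a vertex of $\Delta_{i_j}$. Its zero set is therefore a hyperplane crossing $\Delta_{i_j}$. There are $O(r^d)$ choices for $j$, the other $d$ indices, and the vertices. Each leaves at most $\kappa$ choices for $i_j$.\hfill$\blacksquare_{\textit{Claim}}$

Enumerate $P$ by listing $P_1,\dots,P_r$ in order. Also list $d+1$ vertices for each $\Delta_i$, with repetitions where needed. By Fact~\ref{fact:signs}, this list of vertices has one of $r^{O(r)}=e^{O(n)}$ order types. That order type tells us which tuples are mixed, and it fixes the sign of $D$ on all tuples from $P$ outside a known collection of at most
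\[
M=O(g^{d+1}r^d\kappa)=O\bigl(n^{d+1-\frac1{d-1}}\log^4n\bigr)
\]
tuples. The remaining determinants are polynomials of degree at most $d$ in the $dn$ coordinates of $P$. By Fact~\ref{fact:signs}, the number of their sign patterns is at most
\[
\bigl(O(n^{d-\frac1{d-1}}\log^4n)\bigr)^{dn}=n^{\gamma_dn}e^{O(n\log\log n)}.
\]
Thus every spanning $P$ has an enumeration whose order type lies in a fixed list of this size. Fact~\ref{fact:OM} gives the first bound for spanning sets, and multiplying by $n!$ gives the second.

A set that does not span has the zero order type, and its $\Hcal_d$-type is that of a set in convex position in $\R^{d-1}$. There is one such type in the plane, and $\gamma_d$ increases with $d$, so induction on $d$ completes the proof.
\end{proof}

\section{Constructing Shatterable Sets}\label{sec:lower}

\begin{definition}
A \emph{lower half-space} is a set $\{x_d<f(x_1,\dots,x_{d-1})\}$ with $f$ affine. A \emph{block of weight $j$} is a non-empty finite subset of $\R^d$ that is shattered by unions of $j$ lower half-spaces.
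\end{definition}

A single point is a block of weight $1$. The lift of a non-empty finite planar set shattered by $\Dcal^{\cup j}$ is a block of weight $j$ in $\R^3$.

We work in the open positive orthant, with the coordinatewise product $x\cdot y$ and the metric $\rho(x,y)=\max_i|\log x_i-\log y_i|$. Multiplication by a point is a linear map and an isometry for $\rho$. Put
\[
\one=(1,\dots,1),\qquad\Gamma=\{x:x_1\cdots x_d=1\},\qquad K_d=d(1+\log4d).
\]
A set of \emph{sites} is a finite subset of $\Gamma$ whose points are pairwise at $\rho$-distance at least $K_d$.

\begin{lemma}\label{lem:place}
Fix finitely many blocks. There are $\delta>0$ and affine copies $G'\ni\one$ of these blocks with the following property. At each point $x$ of a set of sites, place one of the sets $x\cdot G'$, and let $k$ be the total weight. Then the closed $\rho$-balls of radius $\delta$ about the resulting points are disjoint, and each lies within distance $1$ of its site. Any set with exactly one point in each ball, and no other points, is shattered by $\Hcal_d^{\cup k}$.
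\end{lemma}

\begin{proof}
Translate a given block $G$ so that $0\in G$. Fix finitely many lower half-spaces that witness its shattering, with no point of $G$ on their boundaries. Let $b_1,\dots,b_{d-1}$ be a basis of $\one^\perp$, and apply the map
\[
x\longmapsto\one+\eta\textstyle\sum_{i<d}x_ib_i+\eta^2x_d\one .
\]
In the coordinates $y_i=\eta x_i$ for $i<d$ and $y_d=\eta^2x_d$, the half-space $x_d<f_0+\sum f_ix_i$ becomes $y_d<\eta^2f_0+\eta\sum f_iy_i$. As $\eta\to0$, this tends to $y_d<0$, which is the half-space $\{z:\sum z_i<d\}$.

So, for small $\eta$, the image $G'$ lies within $\rho$-distance $\frac12$ of $\one$, and every witness has the form $\sum c_iz_i<c_0$ with $c_1,\dots,c_d>\frac12$ and $c_0<2d$. A point of the positive orthant lying in a witness therefore has all coordinates less than $4d$. Choose $\delta<\frac12$ so that, for each block, the $\delta$-balls about the points of $G'$ are disjoint and miss the boundaries of its witnesses.

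Let $x\neq y$ be sites. The numbers $\log(y_i/x_i)$ sum to zero, and one of them has absolute value at least $K_d$. So one of them is at least $1+\log4d$. Hence every $z$ with $\rho(z,y)\leq1$ has $z_i/x_i\geq4d$ for some $i$, and lies in no witness for the copy at $x$. Subsets can therefore be selected independently at the different sites.
\end{proof}

Next we imitate coordinate hyperplanes by hyperplanes spanned by distant points of $\Gamma$. Let $a,b,c_3,\dots,c_d$ be positive reals, and let $T$ be large. Define points of $\Gamma$ by
\begin{align*}
A(a)&=(T^{1+\tau},\ aT^{2+\tau},\ *,\ 1,\dots,1),\\
B(b)&=(*,\ T^{2+\tau},\ bT^{2+\tau},\dots,\ bT^{2+\tau}),\\
C_j(c_j)&=(*,\ T^{\tau},\ 1,\dots,1,\ T/c_j,\ 1,\dots,1)\qquad(3\leq j\leq d).
\end{align*}
Here $T/c_j$ is in position $j$, and $*$ is the value that makes the product of the coordinates equal to $1$. Each point has its own fixed exponent $\tau\in(0,1)$.

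\begin{lemma}\label{lem:ruler}
Let $c=c_3+\dots+c_d$, and let $F\subseteq\R^d$ be a non-empty finite set that misses the hyperplane $x_1=1/(abc)$. For all large $T$, the points $A(a),B(b),C_3(c_3),\dots,C_d(c_d)$ span a hyperplane that misses $F$ and divides $F$ into the same two parts as $x_1=1/(abc)$.
\end{lemma}

\begin{proof}
Let $p\in F$. Consider the matrix defining $D(p,A,B,C_3,\dots,C_d)$, with columns numbered $0,\dots,d$. Divide columns $2,\dots,d$ by $T$, and then divide the rows of $A$ and $B$ by $T^{1+\tau}$, each with its own $\tau$. This does not change the sign of the determinant. As $T\to\infty$, the rows tend to
\[
(1,p_1,0,\dots,0),\quad(0,1,a,0,\dots,0),\quad(0,0,1,b,\dots,b),\quad(1,0,\dots,0,1/c_j,0,\dots,0),
\]
with $1/c_j$ in column $j$. The last $d$ rows are linearly independent, and they are all orthogonal to
\[
(1,\,-abc,\,bc,\,-c_3,\dots,-c_d).
\]
So the determinant tends to $\beta(1-abc\,p_1)$, where $\beta\neq0$ does not depend on $p$.
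\end{proof}

The threshold $abc$ depends on all $d$ points. Consequently $O(m)$ points of $\Gamma$ can produce $m^d$ thresholds, spread almost evenly on a logarithmic scale.

\begin{proposition}\label{prop:lower}
Fix finitely many blocks in $\R^d$. Take a list of these blocks, repetitions allowed, with $n$ points in total and total weight $k$. For large $n$, the $n$-point sets shattered by $\Hcal_d^{\cup k}$ have at least $n^{\gamma_dn}e^{-O(n\log\log n)}$ different $\Hcal_d$-types. Their enumerations have at least $n^{(\gamma_d+1)n}e^{-O(n\log\log n)}$ different order types. The constants depend only on $d$ and the fixed blocks.
\end{proposition}

\begin{proof}
Take $\delta$ and the copies from Lemma~\ref{lem:place}, and put $m=\lfloor n/\log n\rfloor$. The list has $\Omega(n)$ blocks. Set $d^2m$ of them aside, and call the others \emph{free}. The free blocks have $N=n-O(n/\log n)$ points in total.

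The vectors in $K_d\Z^d$ with coordinate sum zero form a lattice of rank $d-1$. By exponentiating them, we can place the free blocks at sites within $\rho$-distance $L-1$ of $\one$, where $L=O(n^{1/(d-1)})$.

Put $\omega=2L/m^2$, which is at most $1$ for large $n$. Let $a$, $b$ and each $c_j$ range independently over the $m$ values
\[
a=e^{-L+2Li/m},\qquad b=e^{\omega i},\qquad c_j=\frac1{d-2}+\frac{(e^\omega-1)\,i}{m^{j-2}}\qquad(0\leq i<m).
\]
Then $\log(ab)$ runs through the progression in $[-L,L)$ that starts at $-L$ and has step $\omega$. The sum $c$ runs through the progression in $[1,e^\omega)$ that starts at $1$ and has step $(e^\omega-1)/m^{d-2}\leq2\omega/m^{d-2}$. Hence the numbers $-\log(abc)$ cut $[-L,L]$ into intervals of length at most
\[
\xi=4L/m^d.
\]
The hyperplanes $x_i=1/(abc)$, for $1\leq i\leq d$, cut the cube $[e^{-L},e^L]^d$ into $n^{O(1)}$ boxes. Let $F$ consist of one interior point from each box.

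Form the $dm$ points $A(a)$, $B(b)$, $C_j(c_j)$. For each $i=2,\dots,d$, form another $dm$ such points with coordinates $1$ and $i$ interchanged. The coordinatewise logarithm of each of these $d^2m$ points is $v\log T+O(1)$ as $T\to\infty$, where $v$ is a non-constant affine function of that point's exponent $\tau$. Choose the exponents one at a time so that the vectors $v$ are distinct and non-zero.

Now take $T$ large. The new points are then far from each other and from the cube, so we may add them to the set of sites. Place the blocks that were set aside at these sites, and let $R$ be the union of these blocks. Since each copy $G'$ contains $\one$, the set $R$ contains the new sites. By Lemma~\ref{lem:ruler}, $R$ resolves $F$ once $T$ is large enough.

The $\delta$-ball about each point of a free block contains at least $(2\delta/\xi-2)^d\geq(\delta/\xi)^d$ points of $F$. Let $\Ycal$ consist of all sets obtained by choosing one point of $F$ from each of these $N$ disjoint balls. By Lemma~\ref{lem:place}, $\Hcal_d^{\cup k}$ shatters $R\cup Y$ for every $Y\in\Ycal$. Moreover,
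\[
|\Ycal|\geq\left(\frac{\delta m^d}{4L}\right)^{dN}\geq n^{\gamma_dn}e^{-O(n\log\log n)}.
\]
Finally, $|R|=O(n/\log n)$ gives $|F|\,n^{|R|+1}=e^{O(n)}$ and $N!\geq n^ne^{-O(n)}$. Both bounds now follow from Lemma~\ref{lem:resolve}.
\end{proof}

\section{Counting Shatterable Sets}\label{sec:counting}

\begin{corollary}\label{cor:convex}
For each fixed $d\geq3$, both estimates of Theorem~\ref{thm:B} hold.
\end{corollary}

\begin{proof}
The upper bounds are Proposition~\ref{prop:upper}, since $\gamma_d+1=d^2-\frac1{d-1}$. For the lower bounds, apply Proposition~\ref{prop:lower} to $n$ one-point blocks. In a set shattered by unions of half-spaces, every singleton is the trace of a half-space, so the set is in convex position.
\end{proof}

To reach the maximal size in $\R^3$, we need blocks with four points per unit of weight. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:small}
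Some set of $8$ points is shattered by $\Dcal^{\cup2}$, and some set of $12$ points is shattered by $\Dcal^{\cup3}$.
\end{lemma}

\begin{corollary}\label{cor:halfspaces}
$\log s_k(\Hcal_3)=30\,k\log k+O(k\log\log k)$.
\end{corollary}

\begin{proof}
Write $k\geq2$ as a sum of twos and threes. The lifts of the sets in Lemma~\ref{lem:small} give a list of blocks of total weight $k$, with $n=4k$ points. By Lemma~\ref{lem:place} and Fact~\ref{fact:DG}, $d_k(\Hcal_3)=4k$. Now apply Propositions~\ref{prop:upper} and~\ref{prop:lower}, with $\gamma_3=15/2$.
\end{proof}

\begin{proposition}\label{prop:discs}
$\log s_k(\Dcal)=20\,k\log k+O(k\log\log k)$.
\end{proposition}

\begin{proof}
Let $k$ be large and $n=4k$. Since $d_k(\Dcal)\leq4k$, the following two claims suffice.

\textit{Claim 1.} The $n$-point subsets of $\R^2$ have at most $n^{5n}e^{O(n)}$ different $\Dcal$-types.

\textit{Proof of Claim 1.} Collinear sets have one type, as do concyclic sets. Suppose that $P$ is neither. The vectors $(1,p,|p|^2)$, for $p\in P$, and $(0,0,0,1)$ span $\R^4$. A set $E\subseteq P$ is a trace of $\Dcal$ exactly when some linear functional is negative on the vectors coming from $E$ and positive on all the others. There are $O(n^4)$ determinants of these vectors, each of degree at most $4$ in $2n$ variables. By Facts~\ref{fact:OM} and~\ref{fact:signs}, enumerations of such sets $P$ give at most $n^{6n}e^{O(n)}$ set systems on $\{1,\dots,n\}$.

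The two-element traces of $\Hcal_3$ on $\widehat P$ are the edges of the $3$-polytope with vertex set $\widehat P$. So every automorphism of the traces on $P$ preserves the graph of this polytope. The graph is planar and $3$-connected, with fewer than $3n$ edges. By Whitney's uniqueness theorem for planar embeddings, it has at most $12n$ automorphisms. Thus each type accounts for at least $n!/(12n)$ of the set systems above.\hfill$\blacksquare_{\textit{Claim }1}$

\textit{Claim 2.} The $n$-point sets shattered by $\Dcal^{\cup k}$ have at least $n^{5n}e^{-O(n\log\log n)}$ different $\Dcal$-types.

\textit{Proof of Claim 2.} Translate the two sets of Lemma~\ref{lem:small} so that they contain the origin, and fix finitely many witnessing discs for each. There are constants $K,\delta>0$ with the following property. If translates of these sets are placed at points at least $K$ apart, and each point is then moved by at most $\delta$ in each coordinate, subsets can still be selected independently in the different translates. We take $\delta$ small enough that the squares in which the points move are disjoint.

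Choose a list of these sets with $n$ points in total, and put $m=\lfloor n/\log n\rfloor$. Set $6m$ of them aside, and place the others, together with their squares, in $[-L,L]^2$, where $L=O(\sqrt n)$. For reals $a,b,c$, consider
\[
A=(T+\lambda,\,T-a),\qquad B=(2T+b,\,\lambda),\qquad C=(T+\lambda,\,-T+c),
\]
where each point has its own fixed $\lambda$. Let $Q(z)=|z|^2/(2T)-z_1$, and let $f$ be the affine function that agrees with $Q$ at $A,B,C$. The circle through these three points is the zero set of $Q-f$.

As $T\to\infty$, the values of $Q$ at $A,B,C$ tend to $-a,b,-c$. The barycentric coordinates of any fixed point $p$ with respect to $A,B,C$ tend to $(1,-1,1)$. Therefore
\[
Q(p)-f(p)\longrightarrow a+b+c-p_1.
\]
So, for large $T$, the circle divides a given finite set that misses the line $x_1=a+b+c$ in the same way as this line.

Let $a=-L+2Li/m$, $b=2Li/m^2$ and $c=2Li/m^3$ range independently over $0\leq i<m$. Give the resulting $3m$ points distinct multiples of $K$ as their values of $\lambda$. Form $3m$ more points by interchanging the two coordinates and using $2T$ in place of $T$. Place the $6m$ remaining translates at these points, and let $R$ be their union.

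The lines $x_1=a+b+c$ and $x_2=a+b+c$ cut $[-L,L]^2$ into squares of side $2L/m^3$. Let $F$ be the set of their centres. For large $T$, the translates are far enough apart and $\widehat R$ resolves $\widehat F$. Each of the $n-O(n/\log n)$ points outside $R$ can be moved independently to any of at least
\[
\left(\frac{\delta m^3}{2L}\right)^2=\Omega\bigl(n^5/\log^6n\bigr)
\]
points of $F$, and the whole set remains shattered. Apply Lemma~\ref{lem:resolve} to the lifts, and recall that lifts of different $\Hcal_3$-types come from sets of different $\Dcal$-types.
\end{proof}

\appendix
\section{The proof of Lemma~\ref{lem:small}}\label{app}

Throughout, a \emph{trace} is a trace of $\Dcal$ on the set under discussion.

\begin{proof}[Eight points]
Let $p_0=(1,0)$ and $p_1=(2,4)$. Obtain $p_{i+2}$ by rotating $p_i$ anticlockwise through a right angle. We identify $p_i$ with $i\in\Z/8\Z$, so adding $2$ preserves traces. For $w\in\R^2$ and $s<t$, the inequality
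\[
\langle w,x\rangle>s+\tfrac{t-s}{19}\,(|x|^2-1)
\]
defines a disc or the empty set. It selects the even points with $\langle w,p_i\rangle>s$ and the odd points with $\langle w,p_i\rangle>t$. We use the following values of $\langle w,p_i\rangle$.
\[
\begin{array}{c|rrrr|rrrr}
w&p_0&p_2&p_4&p_6&p_1&p_3&p_5&p_7\\\hline
(-1,4)&-1&4&1&-4&14&12&-14&-12\\
(2,1)&2&1&-2&-1&8&-6&-8&6
\end{array}
\]
The first row gives the traces $\{1,2\}$, $\{1,3\}$, $\{2,4\}$, $\{1,2,3\}$, $\{0,2,4\}$ and $\{1,2,4\}$. The second gives $\{0,1\}$ and $\{0,1,2\}$. Hence all pairs at cyclic distance at most $2$ are traces, as are all consecutive triples. Singletons are traces too. We write an arbitrary subset $E$ as a union of two traces; this is clear when $|E|\leq2$.

\textbf{Case I:} $|E|=3$. The three cyclic gaps sum to $8$, so one is at most $2$. Use a pair and a singleton.

\textbf{Case II:} $|E|=4$. If two opposite gaps are both at most $2$, use two pairs. Otherwise the gaps are $3,3,1,1$ in cyclic order, and we use a consecutive triple and a singleton.

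\textbf{Case III:} $|E|=5$. Consider the longest run of consecutive elements of $E$. If it has length $5$, split it into a triple and a pair. If it has length $4$, the fifth point is at distance $2$ from one of its ends. If it has length $3$, the other two points are at distance at most $2$. In each case we get a consecutive triple and a pair. Otherwise, up to adding an even number, $E$ is $\{4,6,0\}\cup\{1,3\}$ or $\{1,2,4\}\cup\{5,7\}$.

\textbf{Case IV:} $|E|\geq6$. A line through two even points is a coordinate axis or has an equation $\pm x_1\pm x_2=1$, so it contains no odd point. A line through two odd points is $x_2=2x_1$ or $x_1=-2x_2$, or is at distance $\sqrt{10}$ from the origin, so it contains no even point. Thus no three of the points are collinear, and some line meets the set exactly in the complement of $E$. Use a large disc on each side of this line.
\end{proof}

\begin{proof}[Twelve points]
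For $\theta\in\R/6\Z$, let $u(\theta)=(\cos\frac{\pi\theta}3,\sin\frac{\pi\theta}3)$. For $j\in\Z/6\Z$ and small $\varepsilon>0$, put
\[
h_j=u(j),\qquad e_j=\begin{cases}\varepsilon\,u(j+\frac14)&\text{if $j$ is even (the \emph{inner} points)},\\[2pt]\varepsilon^{-1}u(j+\frac14)&\text{if $j$ is odd (the \emph{outer} points)}.\end{cases}
\]
An \emph{arc} is a set of one, two or three consecutive points $h_j$. Its \emph{midpoint} $\mu\in\frac12\Z/6\Z$ is the midpoint of its interval of indices. The sets $\{e_c\}$ and $\{e_{c-1},e_{c+1}\}$ have \emph{centre} $c$. A set \emph{absorbs} an arc if their union is a trace.

\textit{Claim.} For small $\varepsilon$, all the sets listed below are traces, and:
\begin{enumerate}[(i)]
\item the empty set and the set of all inner points absorb every arc;
\item a set of one or two inner points, or of one outer point, with centre $c$ absorbs every arc with $\mu-c\in\{-1,-\frac12,0,\frac12,1,\frac32\}$;
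\item a set of two outer points with centre $c$ absorbs every arc with $\mu-c\in\{-\frac12,0,\frac12,1\}$.
\end{enumerate}

\textit{Proof of Claim.} Given $\theta$, call $\langle u(\theta),x/|x|\rangle$ the \emph{score} of a point $x$. Let $s$ and $t>0$ differ from the twelve scores, and consider
\[
U=\{x:\langle u(\theta),x\rangle>\varepsilon s+t|x|^2\},\qquad
U'=\{x:\langle u(\theta),x\rangle>t+\varepsilon s|x|^2\},
\]
where we require $s>0$ for $U'$. Each is a disc or empty. For small $\varepsilon$, both contain exactly those $h_j$ with score above $t$. In addition, $U$ contains exactly the inner points with score above $s$ and no outer point. Likewise, $U'$ contains exactly the outer points with score above $s$ and no inner point.

An arc is selected by some $t>0$ whenever $|\theta-\mu|<\frac12$. A set as in (ii) is selected by an admissible $s$ whenever $|\theta-c-\frac14|<1$, and a set as in (iii) whenever $|\theta-c-\frac14|<\frac12$. For each listed value of $\mu-c$, some $\theta$ meets both of the relevant conditions. For (i), use $U$ with $s=\pm2$. To select no $h_j$, take $t=2$. Only finitely many discs are needed, so a single $\varepsilon$ works for all of them.\hfill$\blacksquare_{\textit{Claim}}$

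Write an arbitrary subset as $I\cup H\cup O$, where $I$ consists of inner points, $O$ of outer points, and $H$ of points $h_j$. We express it as a union of three traces. Adding $2$ to all indices is a symmetry. By the Claim, $I$ absorbs some $\{h_j\}$ with $j$ even and some $\{h_j\}$ with $j$ odd. The same holds for $O$ when $|O|\leq2$.

\textbf{Case I:} $H=\{h_0,h_2,h_4\}$. We may assume that $I$ absorbs $\{h_0\}$. Also $O\cap\{e_1,e_3\}$ absorbs $\{h_2\}$, and $O\cap\{e_5\}$ absorbs $\{h_4\}$.

\textbf{Case II:} $H=\{h_1,h_3,h_5\}$. If $|O|\leq2$, we may assume that $O$ absorbs $\{h_1\}$. Then $I\cap\{e_2,e_4\}$ absorbs $\{h_3\}$, and $I\cap\{e_0\}$ absorbs $\{h_5\}$. If $|O|=3$, we may assume that $I$ absorbs $\{h_1\}$. Then $\{e_1,e_3\}$ absorbs $\{h_3\}$, and $\{e_3,e_5\}$ absorbs $\{h_5\}$.

In the remaining cases $H$ has at most two maximal runs. So it is empty, or an arc, or a union of two arcs whose midpoints are at distance at least $2$.

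\textbf{Case III:} $|O|=3$. For $c=0,2,4$, the ranges of midpoints in (iii) cover $\frac12\Z/6\Z$, and each has diameter $\frac32$. So the arcs of $H$ are absorbed by different pairs of outer points. Any two different pairs cover $O$. Hence $H\cup O$ is a union of two traces, and the third trace is $I$.

\textbf{Case IV:} $|O|\leq2$. Both $I$ and $O$ are traces. So we are done if $H$ is empty, or an arc, or a union of two arcs one of which is absorbed by $I$. Suppose otherwise. By (i), $I$ has a centre $c$. The range in (ii) contains one of any two midpoints that differ by $3$.

If $H$ were a single run of length $l\geq4$, then its first $l-3$ points and its last $l-3$ points would be arcs whose midpoints differ by $3$. One of them would be absorbed by $I$, and the rest of $H$ would be an arc. So $H$ consists of two runs $\alpha$ and $\beta$, both with midpoints in $[c+2,c+\frac92]$. These midpoints are at least $\frac12(|\alpha|+|\beta|)+1$ apart. Up to interchanging the two runs, this forces
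\[
\alpha=\{h_{c+2}\},\qquad\beta=\{h_{c+4}\}\ \text{ or }\ \beta=\{h_{c+4},h_{c+5}\}.
\]
Every subset of $\{e_{c+1},e_{c+3}\}$ absorbs $\alpha$, and every subset of $\{e_{c+5}\}$ absorbs $\beta$. One of $I$ and $O$ is contained in $\{e_{c+1},e_{c+3},e_{c+5}\}$, so its union with $H$ is a union of two traces. The other of $I$ and $O$ is the third trace.
\end{proof}

\end{document}
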